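\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{Resilient Synchronization of Linear Agent Networks:\\
An Exact Test for MSR Protocols with and without Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of identical discrete-time linear time-invariant agents in which at most $f$ agents are malicious and each normal agent discards extreme neighbor values, separately in every exchanged signal. The graphs required by such MSR protocols are well studied; we determine the admissible dynamics. A protocol synchronizes the normal agents for every $f$, every $(f+1,f+1)$-robust graph and all admissible weights if and only if its local loop is stable and the matrix of $\ell^1$ norms of that loop has spectral radius at most one. For bounded delays on $(2f+1)$-robust graphs, exactly one condition is added: the free motions of an agent must converge. The converse statements use complete graphs with constant, generally nonuniform weights. It follows that the persistent modes that can be synchronized with this guarantee are precisely the roots of unity, and that no such protocol lets double integrators cruise if they only sense one another. For the second-order algorithm of Dibaji and Ishii with sampling period $T$, the exact range of damping gains giving this guarantee is $2-T/2\le\alpha\le 2/T-T/2$. Outside this range, at most one attacker is needed to prevent consensus.
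\end{abstract}

\section{Introduction}

Vehicles, sensors and generators in a network coordinate through local interactions, and the same interactions allow a few compromised members to disturb the whole group. In resilient consensus, the normal agents must agree although they do not know which neighbors misbehave. The problem originates in distributed computing \cite{dolev} and is now a standard topic in the security of control systems \cite{pirani}.

One approach is to identify the attackers with observers \cite{pasq,sundaram}, which requires knowledge of the network. A lighter approach is taken by mean subsequence reduced (MSR) algorithms, where an agent drops the largest and smallest values it receives and averages the others. For single integrators with at most $f$ malicious agents, this succeeds exactly on the $(f+1,f+1)$-robust graphs \cite{leblanc}. Tight graph conditions are also known for Byzantine agents and for delayed information \cite{vaidya,yuan}.

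Less is known about the agent dynamics. Dibaji and Ishii \cite{di15,di17} treated sampled double integrators with sampling period $T$ and damping gain $\alpha$. Their DP-MSR algorithm reaches resilient consensus on $(f+1,f+1)$-robust graphs, and on $(2f+1)$-robust graphs under bounded delays, provided that
\begin{equation}\label{eq:old}
 \frac1T+\frac T2\le\alpha\le\frac2T-\frac T2 .
\end{equation}
Thus the damping must grow without bound as sampling becomes fast. In \cite{di17}, the role of this restriction is left open. It is also observed there that agreement on a nonzero velocity is hard to obtain by MSR methods. For higher-order agents, particular controllers have been designed, for instance with a time-varying change of coordinates \cite{lk} or with distributed observers \cite{yan}; see the survey \cite{liao}. To our knowledge, the existing conditions on the dynamics are only sufficient.

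In this paper, we ask which dynamics admit a guarantee of the form proved in \cite{leblanc,di17}, namely one that holds on every robust graph and for all weights. We answer this for all linear time-invariant protocols that apply MSR to each exchanged signal. The agents and their controllers may have any order, and the signals may be sensed or transmitted. The answer depends on a single nonnegative matrix $\Gamma$, formed by the $\ell^1$ norms of the impulse responses of one agent's local loop.

The paper makes three contributions.
(i)~Without delays, the guarantee holds if and only if the local loop is stable and $\rho(\Gamma)\le1$ (Theorem~\ref{thm:sync}). With bounded delays, on $(2f+1)$-robust graphs, it holds if and only if, in addition, the free motions converge (Theorem~\ref{thm:delay}).
(ii)~We classify the persistent modes that such protocols can synchronize (Theorem~\ref{thm:modes}). In particular, no number of auxiliary states suffices for an oscillation whose angle per sample is an irrational multiple of $\pi$. The difficulty with nonzero velocities noted in \cite{di17} becomes an impossibility for the sensing-based protocols in this class.
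(iii)~We replace \eqref{eq:old} by the exact gain region of DP-MSR for every $f\ge1$ (Theorem~\ref{thm:dp}).

Several ideas come from earlier work. The spectral radius of a matrix of $\ell^1$ norms is the classical test for robust stability under structured time-varying uncertainty \cite{dahleh,khammash}, and our destabilizing signals use the sign-matching idea of that theory. That test is a strict inequality, however, whereas every protocol that synchronizes a persistent motion has $\rho(\Gamma)\ge1$. The relevant case is therefore the critical one, where convergence must come from the graph. Also, the worst-case signals must be produced by attackers who broadcast and who must survive the trimming. Our counting of extreme agents adapts the arguments of \cite{leblanc,di17}. Nonnegative impulse responses are used for collision avoidance in platoons \cite{lunze}, and related limitations of double integrators in large attack-free networks appear in \cite{seiler,tegling}.

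The negative results concern guarantees that are uniform over graphs and weights. They do not exclude success on a particular network or with equal weights. Nor do they cover time-varying controllers or rules that treat a vector signal as a whole.

Section~\ref{sec:setup} states the problem. Sections~\ref{sec:sync} and~\ref{sec:delay} treat synchronous and delayed networks. Section~\ref{sec:further} derives the consequences for oscillators and second-order agents. Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Graph Theory Notions}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ nodes without self-loops. The neighbors of $i$, from which it obtains information, form the set $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$.

\begin{definition}[\cite{leblanc}]
For $\mathcal S\subset\mathcal V$, let $\mathcal X^r_{\mathcal S}$ be the set of nodes in $\mathcal S$ with at least $r$ neighbors outside $\mathcal S$. The graph is \emph{$(r,s)$-robust} if any two nonempty disjoint sets $\mathcal S_1,\mathcal S_2$ satisfy $\mathcal X^r_{\mathcal S_1}=\mathcal S_1$, or $\mathcal X^r_{\mathcal S_2}=\mathcal S_2$, or $|\mathcal X^r_{\mathcal S_1}|+|\mathcal X^r_{\mathcal S_2}|\ge s$. It is \emph{$r$-robust} if it is $(r,1)$-robust.
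\end{definition}

A complete graph with $n\ge4f+1$ is $(2f+1)$-robust, and every $(2f+1)$-robust graph is $(f+1,f+1)$-robust \cite[Lemma~2.2]{di17}. We write $\rho(\cdot)$ for the spectral radius and call a matrix \emph{stable} if its spectral radius is less than one.

\subsection{Linear MSR Protocols}

A \emph{protocol} is a triple $(A,B,C)$ of real matrices. A normal agent, together with its controller, obeys
\begin{equation}\label{eq:agent}
 \xi_i[k+1]=A\xi_i[k]+Bw_i[k],\qquad y_i[k]=C\xi_i[k]\in\mathbb R^p .
\end{equation}
The $p$ components of $y_i$ are visible to the agents that have $i$ as a neighbor. We call them \emph{channels}. In channel $\ell$, the coupling is
\begin{equation}\label{eq:coupling}
 w_{i\ell}[k]=\sum_{j\in\mathcal N_i}a^\ell_{ij}[k]\bigl(y_{j\ell}[k-\tau_{ij}[k]]-y_{i\ell}[k]\bigr),
\end{equation}
where $\tau_{ij}[k]\in\{0,\dots,\tau\}$ are delays. The weights are determined in each channel by two steps.
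\begin{enumerate}
\item Among the received values larger than its own, agent $i$ discards the $f$ largest, or all if there are fewer than $f$. It treats the smaller values in the same way. Ties are broken arbitrarily.
\item Discarded values get weight zero. Retained values get weights at least $\gamma$, with sum at most $1-\gamma$.
\end{enumerate}
Weights obeying step~2 for some fixed $\gamma>0$ are \emph{admissible}. We speak of \emph{constant weights} if every retained value gets a prescribed weight $a^\ell_{ij}>0$, where $\sum_j a^\ell_{ij}<1$.

The algorithm of \cite{leblanc} is the case $A=B=C=1$. For DP-MSR, the state consists of the position $x_i$, measured from the agent's formation offset, and the velocity $v_i$:
\begin{equation}\label{eq:double}
 x_i[k+1]=x_i[k]+Tv_i[k]+\tfrac{T^2}{2}u_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k].
\end{equation}
Here $y_i=x_i$ and $u_i=w_i-\alpha v_i$. In \cite{di17}, the weights may sum to one before trimming. For $f\ge1$ this is covered by step~2, since some value is discarded whenever $w_i\ne0$.

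\subsection{Resilient Synchronization}

We use the $f$-total malicious model with $f\ge1$. At most $f$ agents are malicious. Each has an arbitrary output sequence $y_j[k]$, which is common to all its observers. The malicious agents may collude and know all states, weights and delays.

\begin{definition}
The network reaches \emph{resilient synchronization} if $\xi_i[k]-\xi_j[k]\to0$ for all normal $i,j$, for every set of at most $f$ malicious agents, all their outputs, all initial data and all delays bounded by $\tau$.
\end{definition}

This definition asks only for agreement, which strengthens the necessity results. The sufficiency results also give exponential convergence.

\section{Synchronous Networks}\label{sec:sync}

\subsection{Matrix Representation}

Define the \emph{reference} $r_i=y_i+w_i$ and put $A_0=A-BC$. Then
\begin{equation}\label{eq:loop}
 \xi_i[k+1]=A_0\xi_i[k]+Br_i[k].
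\end{equation}
We call this system the \emph{local loop}. Its impulse response is $g[t]=CA_0^{t-1}B$, $t\ge1$, and its transfer matrix is $G(z)=C(zI-A_0)^{-1}B$. If $A_0$ is stable, define the $p\times p$ matrix $\Gamma$ by
\[
 \Gamma_{\ell m}=\sum_{t\ge1}|g_{\ell m}[t]|.
\]
Our test is
\begin{equation}\label{eq:test}
 A_0\text{ is stable}\quad\text{and}\quad\rho(\Gamma)\le1 .
\end{equation}
We will use the standard identities
\begin{equation}\label{eq:id}
 \det(I-G(z))=\frac{\det(zI-A)}{\det(zI-A_0)},\qquad (I-G(z))^{-1}=I+C(zI-A)^{-1}B.
\end{equation}
For stable $A_0$ and $|z|\ge1$, we have $|G_{\ell m}(z)|\le\Gamma_{\ell m}/|z|$. Hence
\begin{equation}\label{eq:bound}
 \rho(G(z))\le\rho(\Gamma)/|z|,
\end{equation}
and likewise for principal submatrices.

Whenever $g_{\ell m}[t]\ne0$, draw an arc from channel $\ell$ to channel $m$ with \emph{length} $t$ and \emph{sign} $\sgn g_{\ell m}[t]$. Along a walk, lengths add and signs multiply. The strongly connected components are called \emph{classes}. We order them so that $\Gamma$, and hence every $g[t]$, is block lower triangular. By the Perron--Frobenius theorem, each class $K$ has a positive vector $\pi$ with $\Gamma_{KK}\pi=\rho(\Gamma_{KK})\pi$. The class is \emph{critical} if $\rho(\Gamma_{KK})=1$.

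The next lemma is a version of Wielandt's equality argument \cite[Section~8.4]{horn}.

\begin{lemma}\label{lem:walk}
Let $K$ be critical, $\ell_0\in K$ and $|\lambda|=1$. Then $1$ is an eigenvalue of $G_{KK}(\lambda)$ if and only if every closed walk at $\ell_0$, of length $t$ and sign $s$, satisfies $\lambda^t=s$.
\end{lemma}

\begin{proof}
Let $G_{KK}(\lambda)y=y\ne0$. Then $|y|\le\Gamma_{KK}|y|$ entrywise. Multiplication by a positive left Perron vector shows that equality holds, so $|y|$ is positive. Put $\phi_\ell=y_\ell/|y_\ell|$. Equality in the triangle inequality gives
\begin{equation}\label{eq:phase}
 \sgn(g_{\ell m}[t])\,\lambda^{-t}\phi_m=\phi_\ell
\end{equation}
on every arc in $K$. Multiplying along a closed walk yields $\lambda^t=s$.

Conversely, define $\phi_m=s\lambda^t$ using any walk from $\ell_0$ to $m$ of length $t$ and sign $s$. Closing two such walks by the same return walk shows that $\phi_m$ is well defined. Then \eqref{eq:phase} holds, and $(\phi_m\pi_m)_{m\in K}$ is the required eigenvector.
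\end{proof}

\subsection{The Relaxed Network}

The MSR rule is discontinuous, so we replace it by closed inequalities. We allow delays here for later use. Fix a channel and a time $k$ and omit them from the notation. Let $\underline y$ and $\overline y$ be the extreme values of the normal agents over the times $k-\tau,\dots,k$. Let $z_{ij}$ be the value received by $i$ from $j$, projected onto $[\underline y,\overline y]$. Let $z_i^-$ and $z_i^+$ be the $(f+1)$st smallest and largest of the $z_{ij}$, $j\in\mathcal N_i$. Set both equal to $y_i$ if $|\mathcal N_i|\le f$.

\begin{lemma}\label{lem:msr}
Every value retained by a normal agent $i$ lies in $[\underline y,\overline y]$, and
\begin{equation}\label{eq:relax}
 (1-\gamma)\underline y+\gamma\max\{y_i,z_i^+\}\le r_i\le(1-\gamma)\overline y+\gamma\min\{y_i,z_i^-\}.
\end{equation}
\end{lemma}

\begin{proof}
If a value above $y_i$ is retained, then $f$ discarded values are at least as large. One of these $f+1$ values is normal, so the retained value is at most $\overline y$. The lower bound is symmetric. Now $r_i$ is a convex combination of $y_i$ and the retained values, with all weights at least $\gamma$. If $z_i^-<y_i$, then a value equal to $z_i^-$ is retained. This gives the upper bound in \eqref{eq:relax}, and the lower bound is symmetric.
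\end{proof}

The \emph{relaxed network} consists of \eqref{eq:loop} for the normal agents, with any references satisfying \eqref{eq:relax} for some numbers $z_{ij}\in[\underline y,\overline y]$. For normal $j$, we require $z_{ij}$ to be one of $y_j[k-\tau],\dots,y_j[k]$. If $\tau=0$, we also require that $z_{ij}=z_j$ does not depend on $i$. These conditions are closed. They are invariant under translation, scaling and sign change of a channel. They imply $r_i\in[\underline y,\overline y]$, as well as the following property and its mirror image:
\begin{itemize}
\item[(E)] If $c\ge\overline y$ and $r_i=c$, then $y_i=c$ and at most $f$ of the $z_{ij}$ are smaller than $c$.
\end{itemize}

We will analyze solutions with an infinite past, by a compactness argument familiar from switched systems.

\begin{lemma}\label{lem:past}
Let $\mathcal R$ be a closed relation on a finite-dimensional normed space, invariant under positive scaling, with $\|x'\|\le\beta\|x\|$ for all $(x,x')\in\mathcal R$ and some $\beta\ge1$. Call a sequence a solution if its consecutive terms are related. If every bounded solution on $k\le0$ vanishes at $k=0$, then there are $c>0$ and $\lambda<1$ such that all solutions on $k\ge0$ satisfy $\|x[k]\|\le c\lambda^k\|x[0]\|$.
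\end{lemma}

\begin{proof}
Suppose not. For $N\ge2$, put $\lambda=1-1/N$. Some solution has $\lambda^{-k}\|x[k]\|>(\beta/\lambda)^N\|x[0]\|$ at some $k$. Let $k_N$ maximize $\lambda^{-j}\|x[j]\|$ over $0\le j\le k$. Then $k_N>N$. The solution $x_N[j]=x[k_N+j]/\|x[k_N]\|$ satisfies $\|x_N[0]\|=1$ and $\|x_N[j]\|\le\lambda^{j}$ for $-N\le j\le0$. A diagonal subsequence converges to a bounded solution on $j\le0$ that is nonzero at time $0$, a contradiction.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

In the rest of this section, $\tau=0$.

\begin{theorem}\label{thm:sync}
For any protocol $(A,B,C)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The test \eqref{eq:test} holds.
\item[(ii)] Resilient synchronization is reached for every $f\ge1$, on every $(f+1,f+1)$-robust graph, with all admissible weights.
\item[(iii)] Resilient synchronization is reached for every $f\ge1$, on every complete graph with $n\ge4f+1$, with all constant weights.
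\end{enumerate}
In this case, the disagreement decays exponentially. Moreover, unless $A$ is stable, resilient synchronization is impossible on a graph that is not $(f+1,f+1)$-robust.
\end{theorem}

Necessity rests on the following attack. Each attacker drives some normal agents to a peak, and these peaks in turn shield the attackers from being discarded.

\begin{proposition}\label{prop:attack}
Let $A_0$ be stable and $\rho(\Gamma)>1$. For all sufficiently large $f$, and then all sufficiently large $n$, the complete graph has constant weights, initial states and an attack under which the disagreement grows exponentially. Each attacker needs to prescribe only one of its channels.
\end{proposition}

\begin{proof}
Write $\rho=\rho(\Gamma)$. Take a nonzero vector $\pi\ge0$ with $\Gamma\pi=\rho\pi$, and let $J$ be its support. Choose $L$ large, $\lambda>1$ close to one and $\epsilon\in(0,1/(3\rho))$ small, so that
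\begin{equation}\label{eq:margin}
 \sum_m\pi_m\Bigl(\sum_{t\le L}|g_{\ell m}[t]|\lambda^{-t}-\sum_{t>L}|g_{\ell m}[t]|\Bigr)-3\epsilon\rho^2\pi_\ell>\pi_\ell,\qquad \ell\in J.
\end{equation}
A \emph{type} is a triple $\omega=(\ell,\varphi,s)\in J\times\{0,\dots,L-1\}\times\{\pm1\}$. For $k\in\mathbb Z$, define
\[
 z^\omega_m[k]=s\,\sgn(g_{\ell m}[t])\,\pi_m\lambda^k,\qquad\text{where } 1\le t\le L,\quad t\equiv\varphi-k\pmod L.
\]

Let $f\ge2p^2L$. For every type $\omega$ and every $m\in J$, one attacker emits $z^\omega_m[k]$ in channel $m$. Its other channels are arbitrary. Assign a type to each normal agent, with at least $f+1$ agents of every type. In channel $m\in J$, an agent of type $\omega$ gives weight $1-\epsilon$ to attacker $(\omega,m)$. All other weights are $\epsilon/n$. Start this agent at $\xi_i[0]=\sum_{t\ge1}A_0^{t-1}Bz^\omega[-t]$, and put $r_i[k]=z^\omega[k]$ for $k<0$. Then $y_i[k]=\sum_{t\ge1}g[t]r_i[k-t]$ for all $k\ge0$.

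We prove by induction on $k$ that
\begin{equation}\label{eq:track}
 |r_{im}[k]-z^\omega_m[k]|\le3\epsilon\rho\,\pi_m\lambda^k
\end{equation}
for all channels $m$ and all agents $i$ of every type $\omega$. Assume this before time $k\ge0$. The earlier references are bounded by $2\pi_m\lambda^{k}$, so
\begin{equation}\label{eq:upper}
 |y_{im}[k]|\le2\rho\,\pi_m\lambda^k .
\end{equation}
If $i$ has type $(\ell,\varphi,s)$ with $\varphi\equiv k\pmod L$, the signs of its last $L$ nominal references match the impulse response. By \eqref{eq:margin},
\begin{equation}\label{eq:peak}
 s\,y_{i\ell}[k]>\pi_\ell\lambda^k .
\end{equation}
Thus, in each channel $m\in J$, every normal agent sees at least $f$ values above $\pi_m\lambda^k$ and at least $f$ below $-\pi_m\lambda^k$. It therefore retains $z^\omega_m[k]$. The rest of its reference has total weight $\epsilon$ and, by Lemma~\ref{lem:msr}, consists of values obeying \eqref{eq:upper}. Since $2\rho+1\le3\rho$, we obtain \eqref{eq:track}. For $m\notin J$, all normal values vanish by \eqref{eq:upper}, and so does $r_{im}[k]$.

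The induction is complete, and \eqref{eq:peak} shows that the spread in channel $\ell\in J$ always exceeds $2\pi_\ell\lambda^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
(Necessity) Clearly (ii) implies (iii). Assume (iii). Take $f=1$, $n=6$, all weights $1/6$ and no attacker. Start five agents at zero. They discard any nonzero value of the sixth and stay at zero. The sixth has $w_i=-\frac23y_i$. Hence $A_0'=A-\frac23BC$ is stable.

The protocol $(A,\frac23B,C)$ also satisfies (iii), because the factor $\frac23$ can be absorbed in the weights. Its local loop is stable, so by Proposition~\ref{prop:attack} it passes the test. By \eqref{eq:bound}, its transfer matrix $\widetilde G$ has $\rho(\widetilde G(z))\le1$ for $|z|\ge1$. For such $z$,
\[
 \det(zI-A_0)=\det(zI-A_0')\det\bigl(I+\tfrac12\widetilde G(z)\bigr)\ne0 .
\]
Thus $A_0$ is stable. A second use of Proposition~\ref{prop:attack} gives (i).

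For the last assertion, let $\mathcal S_1,\mathcal S_2$ violate $(f+1,f+1)$-robustness. Make the at most $f$ nodes of $\mathcal X^{f+1}_{\mathcal S_1}\cup\mathcal X^{f+1}_{\mathcal S_2}$ malicious. Each of the two sets still contains a normal agent. Choose $\xi_0$ with $A^k\xi_0\not\to0$. Start the agents of $\mathcal S_1$ at $\xi_0$ and those of $\mathcal S_2$ at zero, and let the malicious ones move freely, with $w_i=0$. A normal agent in either set sees at most $f$ values different from its own and discards them. So it also moves freely, and synchronization fails.

(Sufficiency) Assume (i). Fix an $(f+1,f+1)$-robust graph, $\gamma$ and one of the finitely many malicious sets. By translation invariance, the differences $\xi_i-\xi_j$ in the relaxed network evolve autonomously. Their transition relation is homogeneous. It is closed and linearly bounded, because the references and the $z_j$ lie in the range of the normal values. By Lemma~\ref{lem:past}, it suffices to show that every solution with bounded differences on $k\le0$ has zero differences. Since $A_0$ is stable, such a solution satisfies
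\begin{equation}\label{eq:conv}
 \xi_i[k]-\xi_j[k]=\sum_{t\ge1}A_0^{t-1}B\bigl(r_i[k-t]-r_j[k-t]\bigr).
\end{equation}

Let $D_\ell[k]$ be the spread of the normal values in channel $\ell$. Suppose that some spread is nonzero, and let $K$ be the first class where this happens. With the Perron vector $\pi$ of $K$, put
\[
 \Delta=\sup_{\ell\in K,\;k\le0}D_\ell[k]/\pi_\ell>0 .
\]
In earlier classes, the references of all normal agents coincide. Hence, for $\ell\in K$,
\begin{equation}\label{eq:diff}
 y_{i\ell}[k]-y_{j\ell}[k]=\sum_{m\in K}\sum_{t\ge1}g_{\ell m}[t]\bigl(r_{im}[k-t]-r_{jm}[k-t]\bigr),
\end{equation}
where each difference on the right has modulus at most $\Delta\pi_m$. So $\Delta\le\rho(\Gamma_{KK})\Delta$, and $K$ is critical. Passing to a limit of time shifts, we may assume that the supremum is attained.

Call $(\ell,k)$ \emph{extreme} if $\ell\in K$ and $D_\ell[k]=\Delta\pi_\ell$. For an extreme pair, let $\mathcal P$ and $\mathcal Q$ be the sets of normal agents at the maximum and at the minimum. We show that some extreme pair has a larger value of $|\mathcal P|+|\mathcal Q|$. This cannot hold for every extreme pair, so it gives a contradiction.

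Choose an arc from $\ell$ to some $m\in K$, of length $t$. If its sign is negative, exchange the names of $\mathcal P$ and $\mathcal Q$. Equality in the bound on \eqref{eq:diff} forces
\[
 r_{im}[k-t]-r_{jm}[k-t]=\Delta\pi_m,\qquad i\in\mathcal P,\ j\in\mathcal Q .
\]
Thus $(m,k-t)$ is extreme. There, the references of $\mathcal P$ equal $\overline y$ and those of $\mathcal Q$ equal $\underline y$. In this channel and at this time, define
\[
 \mathcal S_1=\{j\in\mathcal V:z_j=\overline y\},\qquad \mathcal S_2=\{j\in\mathcal V:z_j=\underline y\}.
\]
These sets are disjoint. By (E), $\mathcal P\subset\mathcal S_1\setminus\mathcal X^{f+1}_{\mathcal S_1}$ and $\mathcal Q\subset\mathcal S_2\setminus\mathcal X^{f+1}_{\mathcal S_2}$. The first two alternatives in the definition of robustness therefore fail. By the third, $\mathcal X^{f+1}_{\mathcal S_1}\cup\mathcal X^{f+1}_{\mathcal S_2}$ contains a normal agent. Hence $\mathcal S_1\cup\mathcal S_2$ contains more normal agents than $\mathcal P\cup\mathcal Q$, as claimed.

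So all spreads vanish. The references then coincide, and \eqref{eq:conv} gives $\xi_i=\xi_j$.
\end{proof}

The attackers' influence on the common motion is bounded by the initial disagreement.

\begin{corollary}\label{cor:safe}
Assume \eqref{eq:test} and $(f+1,f+1)$-robustness. Let $D=\max\|\xi_i[0]-\xi_j[0]\|$ over the normal agents. There are $c>0$ and $\lambda<1$, depending only on the protocol, the graph, $f$ and $\gamma$, such that under every attack some $\xi^\star$ satisfies
\[
 \|\xi^\star-\xi_i[0]\|\le cD,\qquad \|\xi_i[k]-A^k\xi^\star\|\le c\lambda^kD
\]
for all normal $i$.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:msr} and~\ref{lem:past}, $\|w_i[k]\|$ is at most $D$ times an exponentially decaying sequence. By \eqref{eq:id} and \eqref{eq:bound}, $\rho(A)\le1$. Let $\Pi$ be the spectral projector of $A$ for the unit circle. On its range, $A$ is invertible and $A^{-k}$ grows at most polynomially. For one normal $i$, set $\xi^\star=\xi_i[0]+\sum_{j\ge0}A^{-j-1}\Pi Bw_i[j]$. Then
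\[
 \xi_i[k]-A^k\xi^\star=\sum_{j<k}A^{k-1-j}(I-\Pi)Bw_i[j]-\sum_{j\ge k}A^{k-1-j}\Pi Bw_i[j],
\]
and both sums decay exponentially. The bounds extend to the other normal agents by synchronization.
\end{proof}

\begin{remark}\label{rem:scalar}
Suppose that $p=1$, that $A_0$ is stable and that $A$ has the eigenvalue $1$, as in consensus problems. Then $\sum_tg[t]=G(1)=1$ by \eqref{eq:id}. The test therefore holds exactly when $g[t]\ge0$ for all $t$, that is, when the local loop has a monotone step response.
\end{remark}

\section{Networks with Partial Asynchrony and Delay}\label{sec:delay}

We now allow arbitrary time-varying delays bounded by $\tau$. The agents need not know $\tau$. An agent that refreshes its neighbor data only occasionally is modeled, as in \cite{di17}, by delays that grow between refreshes. The initial data include the preceding $\tau$ steps.

\begin{theorem}\label{thm:delay}
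For any protocol $(A,B,C)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The test \eqref{eq:test} holds and $A^k$ converges as $k\to\infty$.
\item[(ii)] Resilient synchronization is reached for every $f\ge1$ and $\tau\ge0$, on every $(2f+1)$-robust graph, with all admissible weights.
\end{enumerate}
In this case, the normal states converge exponentially to a common vector in $\ker(A-I)$.
\end{theorem}

\begin{proof}
(Necessity) The test follows from Theorem~\ref{thm:sync}. Take again the complete graph with $f=1$, $n=6$, weights $1/6$ and no attacker. Start all agents at an arbitrary $\xi_0$, and delay only the links into agent~1, by one step. The other agents discard any deviating value of agent~1 and follow $\xi^\star[k]=A^k\xi_0$. For $k\ge1$, agent~1 has $w_1[k]=\frac23C(\xi^\star[k-1]-\xi_1[k])$.

Synchronization gives $Bw_1[k]\to0$. Hence $e[k]=\xi^\star[k]-\xi^\star[k-1]$ satisfies $BCe[k]\to0$. Since $e[k+1]=A_0e[k]+BCe[k]$ and $A_0$ is stable, $e[k]\to0$. Thus $A^k(A-I)\to0$. By the Jordan form, $A^k$ converges.

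(Sufficiency) We may assume $\tau\ge1$. The state of the relaxed network consists of the normal states at the last $\tau+1$ times. Adding one vector of $\ker(A-I)$ to all of them maps solutions to solutions. We apply Lemma~\ref{lem:past} in the quotient by these translations. Exponential decay there makes the disagreement, the increments and the distance to $\ker(A-I)$ decay exponentially, which proves the theorem.

Consider a solution on $k\le0$ that is bounded in the quotient, and lift it to a solution of the relaxed network. For some constant $c_0$,
\begin{equation}\label{eq:lip}
 \|y_i[k]-y_j[k']\|+\|y_i[k]-r_j[k']\|\le c_0(1+|k-k'|)
\end{equation}
for all normal $i,j$. The states grow at most linearly into the past, so $\xi_i[k]=\sum_{t\ge1}A_0^{t-1}Br_i[k-t]$. We show, class by class, that every channel is constant over agents and times. Then $r_i=y_i$, and the states are equal, constant and in $\ker(A-I)$, as required.

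Let $K$ be a class and $U$ the union of the earlier ones, on which the outputs equal a constant vector $c_U$.

\emph{Step 1: Removing the earlier classes.}
We have $c_U=G_{UU}(1)c_U$. Since $A^k$ converges, \eqref{eq:id} shows that $(I-G(z))^{-1}$ has at most a simple pole at $1$. By block triangularity, the same holds for the restriction to $U\cup K$. Apply this restricted inverse to the vector $\bigl((I-G_{UU}(z))c_U,\,0\bigr)$, which is $O(|z-1|)$. The result stays bounded as $z\to1$ and has the form $(c_U,c_K(z))$, where
\[
 (I-G_{KK}(z))c_K(z)=G_{KU}(z)c_U .
\]
A limit point $c_K$ solves this equation at $z=1$. After subtracting $c_K$ from the outputs and references in $K$, we obtain
\begin{equation}\label{eq:class}
 y_{i\ell}[k]=\sum_{m\in K}\sum_{t\ge1}g_{\ell m}[t]\,r_{im}[k-t],\qquad\ell\in K .
\end{equation}
By \eqref{eq:lip} and the exponential decay of $g$,
\begin{equation}\label{eq:res}
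 (I-G_{KK}(1))\,y_{iK}[k]\ \text{ is bounded}.
\end{equation}

\emph{Step 2: Classes that vanish.}
Suppose that $K$ is not critical. Then $I-G_{KK}(1)$ is invertible, so $\Delta=\sup_{i,\ell\in K,k}|y_{i\ell}[k]|/\pi_\ell$ is finite. By \eqref{eq:class}, $\Delta\le\rho(\Gamma_{KK})\Delta$, and so $\Delta=0$.

Now let $K$ be critical and fix $\ell_0\in K$. Suppose that two closed walks at $\ell_0$ have equal length and opposite signs. By Lemma~\ref{lem:walk} and \eqref{eq:res}, $\Delta$ is again finite. In a limit of time shifts it is attained, say $y_{i\ell}[k]=s\Delta\pi_\ell$ with $s=\pm1$. By \eqref{eq:class} and (E), every arc from $\ell$ to $m\in K$ of length $t$ gives
\begin{equation}\label{eq:back}
 y_{im}[k-t]=s\,\sgn(g_{\ell m}[t])\,\Delta\pi_m .
\end{equation}
Follow a walk from $\ell$ to $\ell_0$ and then each of the two closed walks. The same output must equal both $\Delta\pi_{\ell_0}$ and $-\Delta\pi_{\ell_0}$. Hence $\Delta=0$.

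\emph{Step 3: The remaining classes average.}
Suppose that $K$ is critical and has no such pair of walks. The pairs (length, sign) of the closed walks at $\ell_0$ generate a subgroup of $\mathbb Z\times\{\pm1\}$ that does not contain $(0,-1)$. It is therefore generated by one element $(q,s)$ with $q\ge1$. By Lemma~\ref{lem:walk} and \eqref{eq:id}, every solution of $\lambda^q=s$ is an eigenvalue of $A$. Since $A^k$ converges, $q=1$ and $s=1$.

Consequently, any two channels of $K$ are joined by walks of every sufficiently large length. Also, \eqref{eq:phase} holds with $\lambda=1$ and signs $\phi_\ell=\pm1$. Divide channel $\ell$ by $\phi_\ell\pi_\ell$. The coefficients in each equation \eqref{eq:class} then become nonnegative with sum one, and $G_{KK}(1)$ becomes an irreducible stochastic matrix.

Let $M[k]$ and $m[k]$ be the maximum and minimum at time $k$, over the normal agents and the channels in $K$. By \eqref{eq:lip} and \eqref{eq:res}, their increments and their difference are bounded. We claim that
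\begin{equation}\label{eq:tail}
 M[k]\le\max_{k_0-H\le j\le k_0}M[j]+\epsilon_H,\qquad k_0\le k\le0,\quad H\ge\tau,
\end{equation}
where $\epsilon_H$ does not depend on $k_0,k$ and tends to zero as $H\to\infty$.

To see this, let $\mu[k]$ be the maximum of $M$ on $[k_0-H,k]$, and consider \eqref{eq:class} at a time $k>k_0$. The references with $t\le k-k_0+H-\tau$ are at most $\mu[k-1]$. The others are at most $\mu[k-1]+c_1t$ for a constant $c_1$. Thus, for another constant $c_2$,
\[
 \mu[k]\le\mu[k-1]+c_2\sum_{t>k-k_0+H-\tau}t\,\|g[t]\|.
\]
Summing over $k$ proves \eqref{eq:tail}. The mirror inequality holds for $m$. Taking $k=0$ bounds $M[k_0]$ from below and $m[k_0]$ from above, uniformly in $k_0$. Since $M-m$ is bounded, both $\overline c=\sup M$ and $\underline c=\inf m$ are finite.

\emph{Step 4: Using the graph.}
Suppose that $\overline c>\underline c$. Let $\mathcal L$ be the set of pointwise limits, on $k\le0$, of the outputs and references in $K$ under time shifts tending to $-\infty$. This set is nonempty and is closed under backward shifts and pointwise limits. Its members satisfy \eqref{eq:class} and the relaxed rule. By \eqref{eq:tail} and its mirror image, each member has supremum $\overline c$ and infimum $\underline c$.

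If an agent attains $\overline c$ in a member of $\mathcal L$, this value propagates backward along all walks, as in \eqref{eq:back}. By Step~3, the agent then has the value $\overline c$ in all channels of $K$ at all sufficiently early times. The same holds for $\underline c$.

By taking a limit of shifts, we find a member in which $\overline c$ is attained. After a further shift, one agent equals $\overline c$ at all times. Taking a limit of shifts of this member toward its infimum, we find a member in which both $\overline c$ and $\underline c$ are attained.

In this member, let $\mathcal P$ and $\mathcal Q$ be the sets of normal agents that ever attain $\overline c$ and $\underline c$, respectively. They are nonempty, and they are disjoint by the backward propagation. By $(2f+1)$-robustness, one of them, say $\mathcal P$, contains an agent $i$ with at least $f+1$ normal neighbors outside it. The values of these neighbors are always below $\overline c$. By (E), all references of $i$ in $K$ are below $\overline c$, and by \eqref{eq:class} so are its outputs. This contradicts $i\in\mathcal P$. Hence $\overline c=\underline c$, and the channels of $K$ are constant.
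\end{proof}

The sufficiency proof uses only that each normal agent has at most $f$ malicious neighbors. It therefore applies to the $f$-local model as well.

\section{Further Results and Discussions}\label{sec:further}

\subsection{Motions That Can Be Synchronized}

Call a protocol \emph{resilient} if it satisfies the equivalent statements of Theorem~\ref{thm:sync}. By Corollary~\ref{cor:safe}, its synchronized motions are the free motions $A^k\xi^\star$.

\begin{theorem}\label{thm:modes}
\begin{enumerate}
\item[(i)] For a resilient protocol, every eigenvalue of $A$ of modulus at least one is a root of unity. Its algebraic multiplicity is at most the rank of $G$ as a rational matrix.
\item[(ii)] Let $S$ be a real matrix whose eigenvalues are all roots of unity. There are a resilient protocol and a matrix $E$ of full row rank with $EA=SE$. Thus the signals $E\xi_i$ synchronize to a trajectory of $\eta[k+1]=S\eta[k]$, and every such trajectory can occur.
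\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda$ be such an eigenvalue. By \eqref{eq:id}, some diagonal block $G_{KK}(\lambda)$ has the eigenvalue $1$. By \eqref{eq:bound}, $|\lambda|=1$ and $K$ is critical. Lemma~\ref{lem:walk}, applied to any closed walk, gives $\lambda^t=\pm1$ for some $t\ge1$.

Let $G$ have rank $d$. For $s>1$, the matrix $G(s\lambda)$ has at most $d$ nonzero eigenvalues, each of modulus at most $1/s$. Hence $|\det(I-G(s\lambda))|\ge(1-1/s)^d$. Letting $s\downarrow1$ in \eqref{eq:id} bounds the multiplicity by $d$.

(ii) Choose $q,m$ with $(S^q-I)^m=0$. Let $P_0$ be the Kronecker product of the $m\times m$ Jordan block with eigenvalue $1$ and the $q\times q$ cyclic shift. This matrix is nonnegative, and its minimal and characteristic polynomials both equal $(z^q-1)^m$. So it has a real cyclic vector $v$.

For each standard basis vector $e_j$ of the space of $S$, define $E_j$ by $E_j\psi(P_0)v=\psi(S)e_j$ for all polynomials $\psi$. This is well defined because $(S^q-I)^m=0$. Put $E=[E_1\ E_2\ \cdots]$ and $P=I\otimes P_0$. Then $E$ has full row rank and $EP=SE$. The protocol $A=B=P$, $C=I$ has $A_0=0$ and $\Gamma=P$, so it passes the test.
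\end{proof}

Part~(ii) includes motions at constant velocity, but it relies on transmitted controller states. With sensing alone, the situation is different.

\begin{corollary}\label{cor:flock}
Let the agents be double integrators \eqref{eq:double} with any linear time-invariant controller, and let all channels be linear functions of $(x_i,v_i)$. If the protocol is resilient, then all its synchronized motions are bounded. In particular, it cannot produce agreement on a nonzero constant velocity.
\end{corollary}

\begin{proof}
The references act on the channels only through the scalar $u_i$, so $G$ has rank at most one. By Theorem~\ref{thm:modes}, $\rho(A)\le1$ and the eigenvalues on the unit circle are simple. Hence $A^k$ is bounded.
\end{proof}

This covers the extension discussed in \cite{di17}, in which positions and velocities are both trimmed, when the trimming is done separately in the two channels. The attackers need not violate \eqref{eq:double}. In Proposition~\ref{prop:attack}, each follows a predetermined sequence in one channel, which a double integrator can do with a suitable initial state and input.

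\subsection{The Exact Gain Region of DP-MSR}

As in \cite{di17}, \emph{resilient consensus} means that the normal positions stay in a bounded interval determined by the normal initial data and converge to a common value, while the normal velocities tend to zero. For DP-MSR, the general converse can be sharpened to every $f\ge1$ and a single attacker.

\begin{theorem}\label{thm:dp}
Let $\alpha,T>0$ and $f\ge1$, and consider the condition
\begin{equation}\label{eq:new}
 2-\frac T2\le\alpha\le\frac2T-\frac T2 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:new} fails and $\alpha T<2$, then every complete graph with $n\ge3f+4$ has constant weights and an initial state at rest for which one attacker makes the normal disagreement unbounded. No delays are used, and the attacker always stays strictly between the extreme normal positions. If $\alpha T\ge2$, consensus fails without any attacker.
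\item[(ii)] If \eqref{eq:new} holds, then DP-MSR with any admissible weights reaches resilient consensus exponentially on every $(f+1,f+1)$-robust graph without delays, and on every $(2f+1)$-robust graph with bounded delays. The positions stay in the smallest interval containing the normal initial positions, including their histories, and the points $x_i[0]+\theta v_i[0]$ of the normal agents, where $\theta=(2-\alpha T)/(\alpha-T/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a=\alpha T$ and $b=T^2/2$. Then \eqref{eq:new} reads $2T\le a+b\le2$, and
\[
 x_i[k+1]=x_i[k]+T(1-\tfrac a2)v_i[k]+bw_i[k],\qquad v_i[k+1]=(1-a)v_i[k]+Tw_i[k].
\]
The local loop has
\begin{equation}\label{eq:chi}
 G(z)=\frac{b(z+1)}{\chi(z)},\qquad\chi(z)=z^2-(2-a-b)z+1-a+b,
\end{equation}
and the discriminant of $\chi$ is $(a+b)^2-4T^2$.

(Necessity) If $a\ge2$, start all agents in the same state with nonzero velocity. Then $w_i=0$ and the velocities do not tend to zero.

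Let $a<2$, and suppose that \eqref{eq:new} fails. The quantity $q_i=x_i+T(2-a)v_i/(2a)$ satisfies $q_i[k+1]=q_i[k]+(T^2/a)w_i[k]$. It is the position at which agent $i$ would come to rest if $w_i$ were switched off. The transfer function from $r_i$ to $q_i$ is
\[
 \frac{T^2}{a}\,\frac{z-1+a}{\chi(z)}=\sum_{t\ge1}h[t]z^{-t}.
\]
There is no cancellation, since $\chi(1-a)=b(2-a)\ne0$. The roots of $\chi$ are either nonreal, or real with negative sum. So no root of largest modulus is positive. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence \cite[Theorem~IV.6]{flajolet}. Therefore $h[t^\star]<0$ for some $t^\star$.

Divide the normal agents into three groups, each of size at least $f+1$. Group~1 gives weight $d$ to the attacker, group~2 gives it weight $\sigma$, and all other weights equal $\nu$. The members of a group start in the same state. As long as one group is strictly above the attacker and another is strictly below, all normal agents retain the attacker, and the members of each group move identically. Let $x_1,x_2,x_3$ denote the group positions.

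Call a state \emph{standard} if the position--velocity pairs of groups~1 and~2 are within $\delta$ of $(1,0)$ and that of group~3 is within $\delta$ of $(0,0)$. From a standard state, the attacker takes the positions
\[
 z[0]=1-\zeta-e,\qquad z[k]=1-\zeta\quad(1\le k<t^\star),\qquad z[k]=x_1[k]-\nu\quad(t^\star\le k<N).
\]
It can do so because its input fixes its next position, and $x_1[k+1]$ is determined at time $k$.

We choose the parameters using the \emph{ideal system}, in which $\nu=0$, the last stage lasts forever and the attacker is always retained. Thus $w_1=d(z-x_1)$, $w_2=\sigma(z-x_2)$ and $w_3=0$. Group~1 moves freely after $t^\star$ and comes to rest at a point $q_1^\star$. Group~3 comes to rest at a point $q_3^\star$.

For $d=1$ and $\zeta=\delta=0$, we have $q_1^\star=1-eh[t^\star]>1$, and $x_1-1$ is bounded and proportional to $e$. Fix $e\in(0,1/4)$ so that $x_1>3/4$ at all times. By continuity and the boundedness of $A^k$, there are $\eta>0$, $d\in(0,1)$, $\zeta\in(0,1/4)$ and $\delta>0$ such that $q_1^\star\ge1+2\eta$ and $x_1>1/2$ at all times, from every standard state.

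Next choose $\sigma>0$ small, and decrease $\delta$, so that
\[
 x_2[k]>1-\zeta/2\quad(k<t^\star),\qquad |x_3[k]|<\min\{\eta,1/4\}\quad(k\ge0),
\]
and so that $A-\sigma BC$ is stable. The last requirement holds for small $\sigma$ by the Jury test, applied to $\chi$ with $b$ replaced by $\sigma b$. Group~2 then follows group~1 to $(q_1^\star,0)$. Choose $N$ so that, from every standard state, all groups are within $\delta/2$ of their limits at time $N$.

Now take $\nu>0$. By Lemma~\ref{lem:msr}, the edges of weight $\nu$ change each coupling by at most $n\nu$ times the normal spread. Induction over the finite horizon shows that, for small $\nu$, the actual trajectory differs from the ideal one by $O(\nu)$, uniformly over standard states. Indeed, the attacker stays strictly above group~3. It stays strictly below group~2 before $t^\star$ and strictly below group~1 afterward. So it is always retained. Fix $\nu$ so that the weight sums are less than one and the groups end within $\delta$ of the ideal limits.

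The change of coordinates $x\mapsto(x-q_3^\star)/(q_1^\star-q_3^\star)$, $v\mapsto v/(q_1^\star-q_3^\star)$ preserves the algorithm. Since $q_1^\star-q_3^\star\ge1+\eta$, it turns the final state into a standard state. Repeating the attack multiplies the scale by at least $1+\eta$ every $N$ steps.

(Sufficiency) Condition \eqref{eq:new} implies $T\le1$ and $b<a<2$, so $\theta=T(2-a)/(a-b)>0$. We use the variable $\tilde x_i=x_i+\theta v_i$, of a kind common in attack-free second-order consensus \cite{lin,ren}. With $\kappa=1-(a+b)/2$ and $c=(a-b)/2$, direct calculation gives
\begin{equation}\label{eq:pos}
 \begin{bmatrix}x_i[k+1]\\ \tilde x_i[k+1]\end{bmatrix}
 =\begin{bmatrix}\kappa&c\\ c-\theta T&\kappa\end{bmatrix}
 \begin{bmatrix}x_i[k]\\ \tilde x_i[k]\end{bmatrix}
 +\begin{bmatrix}b\\ b+\theta T\end{bmatrix}r_i[k].
\end{equation}
Here $\kappa\ge0$, $c>0$ and
\[
 c-\theta T=\frac{(a+b)^2-4T^2}{2(a-b)}\ge0 .
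\]
In each row of \eqref{eq:pos}, the three coefficients sum to one and that of $r_i$ is positive. Together with Lemma~\ref{lem:msr}, this proves the safety claim by induction. It also shows that $A_0$ is stable and $g[t]\ge0$, so the test holds by Remark~\ref{rem:scalar}.

The eigenvalues of $A$ are $1$ and $1-a$. Hence $A^k$ converges, and every free motion comes to rest. Corollary~\ref{cor:safe} and Theorem~\ref{thm:delay} complete the proof.
\end{proof}

\section{Numerical Example}\label{sec:example}

The following values are obtained by direct calculation.

\emph{Gain region.} For $T=0.3$, the sampling period used in \cite{di17}, condition \eqref{eq:old} gives approximately $3.48\le\alpha\le6.52$. The exact region has the same upper end and starts at $1.85$. For $T=0.01$, the smallest permitted gain drops from $100.005$ to $1.995$.

\emph{The cost of resilience.} Take $T=0.3$ and $\alpha=1.5$. The roots of $\chi$ have modulus $\sqrt{0.595}$. For $|z|=1$ and $s=1-\operatorname{Re}z$, equation \eqref{eq:chi} gives
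\[
 |\chi(z)|^2-b^2|z+1|^2=(2a^2-8b)s+4(1-a+b)s^2=0.045s+2.38s^2\ge0 .
\]
Thus $|G(z)|\le1$ for $|z|\ge1$. Consider any graph with a spanning tree and constant weights, without attackers or trimming. Its disagreement modes are the roots of $\chi(z)(1-\mu G(z))$, where $\mu$ ranges over the eigenvalues other than $1$ of the stochastic weight matrix. These satisfy $|\mu|<1$, so consensus is reached on every such graph. Yet $1.5<1.85$, so one attacker can make DP-MSR diverge on a suitably weighted complete graph.

\emph{The attack.} Take $T=\alpha=1$, for which $h[1]=1$, $h[2]=1/2$ and $h[3]=-1/4$. An agent at rest at $1$ that receives the references $1/2,1,1$ passes through the states $(3/4,-1/2)$, $(5/8,1/4)$ and $(15/16,3/8)$. Once released, it stops at $9/8$. No reference exceeded $1$, but the normal range has grown. The attack in Theorem~\ref{thm:dp} stores this gain in a second group and repeats it.

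\emph{An oscillator.} Let $A=B$ be the planar rotation by $2\pi/3$ and $C=I$. Then $\rho(\Gamma)=(1+\sqrt3)/2$, and the protocol is not resilient. The cyclic shift on three channels contains the same oscillation and passes the test. For a rotation by one radian per step, Theorem~\ref{thm:modes} shows that no resilient protocol exists.

\section{Conclusion}\label{sec:conclusion}

We have characterized the linear time-invariant MSR protocols with channelwise trimming that synchronize on all robust graphs and for all admissible weights. The condition separates into graph robustness and an $\ell^1$ test on a single agent. Delays add only the requirement that the free motions converge. The test identifies the modes that can be synchronized and gives the exact gain region of DP-MSR. The corresponding conditions for equal weights, and for general dynamics with a fixed small $f$, are not determined here.

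\begin{thebibliography}{99}

\bibitem{dahleh} M.~A. Dahleh and Y.~Ohta. A necessary and sufficient condition for robust BIBO stability. \emph{Systems \& Control Letters}, 11, 1988.

\bibitem{di15} S.~M. Dibaji and H.~Ishii. Consensus of second-order multi-agent systems in the presence of locally bounded faults. \emph{Systems \& Control Letters}, 79, 2015.

\bibitem{di17} S.~M. Dibaji and H.~Ishii. Resilient consensus of second-order agent networks: Asynchronous update rules with delays. \emph{Automatica}, 81, 2017. arXiv:1701.03430.

\bibitem{dolev} D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl. Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33(3), 1986.

\bibitem{flajolet} P.~Flajolet and R.~Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, 2nd edition. Cambridge University Press, 2013.

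\bibitem{khammash} M.~Khammash and J.~B. Pearson. Performance robustness of discrete-time systems with structured uncertainty. \emph{IEEE Transactions on Automatic Control}, 36(4), 1991.

\bibitem{lk} H.~J. LeBlanc and X.~Koutsoukos. Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems. \emph{IEEE Transactions on Control of Network Systems}, 5(3), 2018.

\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in Communications}, 31(4), 2013.

\bibitem{liao} Z.~Liao, J.~Shi, Y.~Zhang, S.~Wang, and Z.~Sun. A survey of resilient coordination for cyber-physical systems against malicious attacks. arXiv:2402.10505, 2024.

\bibitem{lin} P.~Lin and Y.~Jia. Consensus of second-order discrete-time multi-agent systems with nonuniform time-delays and dynamically changing topologies. \emph{Automatica}, 45(9), 2009.

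\bibitem{lunze} J.~Lunze. Adaptive cruise control with guaranteed collision avoidance. \emph{IEEE Transactions on Intelligent Transportation Systems}, 20(5), 2019.

\bibitem{pasq} F.~Pasqualetti, A.~Bicchi, and F.~Bullo. Consensus computation in unreliable networks: A system theoretic approach. \emph{IEEE Transactions on Automatic Control}, 57(1), 2012.

\bibitem{pirani} M.~Pirani, A.~Mitra, and S.~Sundaram. A survey of graph-theoretic approaches for analyzing the resilience of networked control systems. arXiv:2205.12498, 2022.

\bibitem{ren} W.~Ren and Y.~Cao. \emph{Distributed Coordination of Multi-agent Networks}. Springer, 2011.

\bibitem{seiler} P.~Seiler, A.~Pant, and K.~Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Transactions on Automatic Control}, 49(10), 2004.

\bibitem{sundaram} S.~Sundaram and C.~N. Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. \emph{IEEE Transactions on Automatic Control}, 56(7), 2011.

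\bibitem{tegling} E.~Tegling, B.~Bamieh, and H.~Sandberg. Scale fragilities in localized consensus dynamics. \emph{Automatica}, 153, 2023.

\bibitem{vaidya} N.~H. Vaidya, L.~Tseng, and G.~Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{Proc.\ ACM Symposium on Principles of Distributed Computing}, 2012.

\bibitem{yan} J.~Yan, C.~Deng, and C.~Wen. Resilient output regulation in heterogeneous networked systems under Byzantine agents. \emph{Automatica}, 133, 2021.

\bibitem{yuan} L.~Yuan and H.~Ishii. Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions. arXiv:2403.07640, 2024.

\end{thebibliography}

\end{document}
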